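\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Worst-case homotopy paths for QP with a prescribed spectrum\\ and an application to LP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the worst-case number of steps of the homotopy (parametric active-set) method for a nonnegative quadratic program in $n$ variables is studied for every prescribed spectrum of the Hessian. Fix any $n$ positive eigenvalues, and let $n-k+1$ be their largest multiplicity. The maximum number of steps, over all Hessians with this spectrum and all linear homotopies of the linear term, is shown to lie between $(n/k)^k$ and $\sum_{j\le k}\binom nj\le(en/k)^k$. It equals $2^n$ if and only if the eigenvalues are distinct, however close together they are. Long paths also occur with the accelerated proximal gradient warm start of Wang and Yu, started at the origin with any fixed tolerances and any admissible step length outside a finite set. Although the predicted active set has only one wrong index, the tracking can take $2^{n-1}$ steps if $k=n\ge3$, and $(3n/(4k))^{k-2}$ steps if $3\le k\le n/2$. Moreover, the upper bound is attained within a factor $(1-\varepsilon)^k$ whenever $n/k$ and the ratios of the other eigenvalues to the most repeated one exceed a constant depending only on $\varepsilon$. These results apply, with $k=m+1$, to the proximal augmented Lagrangian subproblems of linear programs with $m\le n/2-1$ equations and prescribed positive singular values.
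\end{abstract}

\section{Introduction}

This paper concerns the parametric quadratic programming (QP) problem
\begin{equation}\label{pqp}
\begin{array}{l}
\min~~\frac12z^THz+(f+tw)^Tz\\
{\rm s.t.}~~~z\ge0,
\end{array}
\end{equation}
where $H$ is symmetric positive definite of order $n$, $f,w\in\R^n$ and $t\in[0,1]$. Its solution $z(t)$ is continuous and piecewise linear. The homotopy, or parametric active-set, method \cite{best,qpoases} follows $z(t)$ from a known solution at $t=1$ to the desired one at $t=0$, and spends one step on each linear piece.

Problem \eqref{pqp} is the inner iteration of the PAL-Hom method of Wang and Yu \cite{wy} for convex QP and linear programming (LP). They construct $w$ from an approximate solution computed by the accelerated proximal gradient (APG) method. Two informal observations motivate their design. The first is that the number of steps is insensitive to how the eigenvalues are distributed. They test this on Hessians with $\gamma n$ distinct large eigenvalues and one small eigenvalue repeated $(1-\gamma)n$ times. The second is that the number of steps is roughly the number of indices on which the initial and optimal active sets disagree. We ask how far these observations can be turned into guarantees.

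It is classical that parametric paths can be exponentially long. Murty \cite{murty78} gave a triangular linear complementarity problem (LCP) in which one line meets all $2^n$ complementary cones, and Fathi \cite{fathi} gave a symmetric positive definite example, whose condition number grows with $n$; see also \cite[Chap.~6]{murtybook}. Exponential paths were later constructed for support vector machines by G\"artner, Jaggi and Maria \cite{gjm} and for the Lasso by Mairal and Yu \cite{my}. For parametric LP, Amenta and Ziegler \cite{az} found the largest order of growth in fixed dimension. Recently, Chen and Xia \cite{cx} showed that least-index pivoting is exponential on nonsymmetric triangular instances arbitrarily close to the identity. In the other direction, short paths are known for special homotopy directions \cite{pc} and for randomly perturbed Lasso data \cite{ls}. None of these results gives the worst case for a symmetric matrix whose eigenvalues are specified in advance. For Krylov methods, questions of this form are familiar from \cite{gps}.

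Let $\Lambda$ be a multiset of $n$ positive numbers. We denote by $\NN(\Lambda)$ the largest number of linear pieces of $z(t)$ over all $f$, $w$ and all symmetric $H$ with spectrum $\Lambda$. Define $k\in\{1,\dots,n\}$ by requiring that the largest multiplicity in $\Lambda$ be $n-k+1$. Our main result, Theorem \ref{th:main}, states that for \emph{every} $\Lambda$,
\begin{equation}\label{main}
\Big(\frac nk\Big)^k<\NN(\Lambda)\le\Phi(n,k):=\sum_{j=0}^k\binom nj\le\Big(\frac{en}{k}\Big)^k,
\end{equation}
and that $\NN(\Lambda)=2^n$ exactly when the eigenvalues are distinct. Thus a single multiplicity determines $\NN(\Lambda)^{1/k}$ within a factor $e$, whatever the values of the eigenvalues. Repetition shortens the worst path, but clustering does not: any $n$ distinct numbers in $[1,1+10^{-n}]$ allow all $2^n$ active sets to occur. For the test spectra of \cite{wy} with $n=2000$ and $\gamma=0.1$, \eqref{main} gives $\NN(\Lambda)>10^{200}$.

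In \eqref{main} the direction $w$ is arbitrary, whereas PAL-Hom chooses it by a specific rule. Theorem \ref{th:apg} treats that rule, including its stopping tests and truncation. We start APG at the origin, with any fixed tolerances and any admissible step length outside a finite set. For every spectrum with $k\ge3$ we give an instance on which the predicted active set has exactly one wrong index. The tracking nevertheless takes at least $(3n/(4k))^{k-2}$ steps if $k\le n/2$, at least $3^{n/2-1}$ steps if $k>n/2$, and at least $2^{n-1}$ steps if $k=n$.

The constant $e$ in \eqref{main} cannot be reduced. Theorem \ref{th:sharp} shows that $\NN(\Lambda)\ge(1-\varepsilon)^k\Phi(n,k)$ whenever $n\ge Ck$ and all the other eigenvalues are at least $C$ times the most repeated one. Here $C$ depends on $\varepsilon$ only, and $k$ may grow with $n$. Such spectra arise when PAL-Hom is applied with a large penalty to an LP with many more variables than equations.

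The upper bound in \eqref{main} is an application of the classical count of cells in a hyperplane arrangement \cite{buck}, and the contribution of this paper is in the lower bounds. They use a known idea: composing zigzag functions multiplies their numbers of pieces. We take it from work on rectifier networks \cite{mpcb,telgarsky,str}, and it is akin to the deformed products of \cite{az}. In particular, the count $\prod_j(n_j+1)$ in Lemma \ref{lem:layers} is the one obtained by Serra, Tjandraatmadja and Ramalingam \cite{str} for networks with one input. The new task is to realize such compositions by a symmetric matrix with exactly the prescribed eigenvalues. Theorem \ref{th:sharp} needs a further construction, in which the same variables take part in many different compositions.

Section \ref{sec:spectrum} proves \eqref{main} and then treats the warm start. Section \ref{sec:lp} establishes the sharpness of the upper bound and gives the consequences for LP. Limitations and open questions are collected in Section \ref{sec:conclusion}. Exact arithmetic is assumed throughout.

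\section{Homotopy paths for a prescribed spectrum}\label{sec:spectrum}

In this section, we bound the number of tracking steps from both sides. The solution of \eqref{pqp} is characterized by
\begin{equation}\label{kkt}
z(t)\ge0,\qquad s(t):=Hz(t)+f+tw\ge0,\qquad z(t)^Ts(t)=0.
\end{equation}
As in \cite{wy}, the working set is $J(t)=\{j\,|\,s_j(t)=0\}$. If $J(t)=J(t')$, then convex combinations of the two solutions satisfy \eqref{kkt}, so $J$ is constant and $z$ is linear between $t$ and $t'$. Conversely, $J$ is constant in the interior of any interval on which $z$ is linear. Hence the number $N(H,f,w)$ of linear pieces is the number of sets that are working sets on a nondegenerate subinterval of $[0,1]$.

For any square matrix $M$ and vector $q$, we call $J$ \emph{strict for} $(M,q)$ if $M_{JJ}$ is nonsingular and
\[
z_J:=-M_{JJ}^{-1}q_J>0,\qquad M_{J_cJ}z_J+q_{J_c}>0,
\]
where $J_c$ is the complement of $J$. A set that is strict for $(H,f+tw)$ is the working set in a neighborhood of $t$. When $f$ and $w$ are free, we may exhibit strict sets at arbitrary real values of $t$, because an affine change of parameter moves finitely many values into $[0,1]$.

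\begin{lemma}\label{lem:limit}
Let $H_\varepsilon$ be symmetric positive definite and $D_\varepsilon$ positive diagonal. Suppose that, as $\varepsilon\to0$,
\[
D_\varepsilon^{-1}H_\varepsilon D_\varepsilon\to M,\qquad D_\varepsilon^{-1}f_\varepsilon\to q,\qquad D_\varepsilon^{-1}w_\varepsilon\to q'.
\]
If $J_i$ is strict for $(M,q+t_iq')$, $i=1,\dots,N$, then for all small $\varepsilon$ each $J_i$ is strict for $(H_\varepsilon,f_\varepsilon+t_iw_\varepsilon)$.
\end{lemma}

\begin{proof}
Strictness is an open condition, and it is unchanged when $(M,q)$ is replaced by $(DMD^{-1},Dq)$ with $D$ positive diagonal.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
If $H$ has an eigenvalue $\lambda$ of multiplicity $n-k+1$, then $N(H,f,w)\le\Phi(n,k)$.
\end{proposition}

\begin{proof}
The vector
\[
x(t)=\lambda z(t)-s(t)=-f-tw-(H-\lambda I)z(t)
\]
stays in an affine space of dimension at most $k$, since $H-\lambda I$ has rank $k-1$. By \eqref{kkt}, $J(t)=\{j\,|\,x_j(t)\ge0\}$. Choose one $t$ for each working set, and add the same small positive number to all coordinates of these finitely many vectors. The resulting points lie in different open orthants and in a common affine space of dimension at most $k$. They therefore lie in different cells of the arrangement cut out on that space by the coordinate hyperplanes. An arrangement of at most $n$ hyperplanes in dimension at most $k$ has at most $\Phi(n,k)$ cells \cite{buck}.
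\end{proof}

\subsection{From triangular to symmetric matrices}

Fix an ordering $\lambda_1,\dots,\lambda_n$ of $\Lambda$, and put $\Delta=\diag(\lambda_1,\dots,\lambda_n)$. For $R>0$, let
\begin{equation}\label{phi}
\varphi_R(v)=\begin{cases}Rv,&v\ge0,\\ v,&v<0,\end{cases}
\qquad\text{so that}\qquad
\varphi_R(v)=\frac{R+1}2\,v+\frac{R-1}2\,|v|.
\end{equation}
Note that $\varphi_R\circ\varphi_{R'}=\varphi_{RR'}$. For real functions $x_1,\dots,x_n$ of $t$, define
\[
V_i(\lambda)={\rm span}\{1,\ t,\ \varphi_{\lambda/\lambda_1}(x_1),\dots,\varphi_{\lambda/\lambda_i}(x_i)\}.
\]
We call $x_1,\dots,x_n$ a \emph{chain} if $x_i\in V_{i-1}(\lambda_i)$ for every $i$. Equivalently, there are a unit lower triangular matrix $T$ and vectors $p,p'$ with
\begin{equation}\label{chain}
\sum_{j\le i}T_{ij}\,\varphi_{\lambda_i/\lambda_j}(x_j(t))+p_i+tp_i'=0,\qquad i=1,\dots,n.
\end{equation}
If no $x_i(t)$ vanishes, the set $\{i\,|\,x_i(t)>0\}$ is the \emph{pattern} at $t$. The spectrum matters because $\varphi_1$ is linear: the term containing $x_j$ gives $x_i$ no new kink when $\lambda_i=\lambda_j$.

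\begin{lemma}\label{lem:sym}
Let $T$ be unit lower triangular and $M=T^{-1}\Delta T$.
\begin{enumerate}[\rm(i)]
\item If a chain satisfies \eqref{chain}, then its pattern at $t$ is strict for $(M,q+tq')$, where $q=T^{-1}p$ and $q'=T^{-1}p'$.
\item Let $D_\varepsilon=\diag(1,\varepsilon,\dots,\varepsilon^{n-1})$. There are symmetric matrices $H_\varepsilon$ with spectrum $\Lambda$ such that $D_\varepsilon^{-1}H_\varepsilon D_\varepsilon\to M$ and $H_\varepsilon\to\Delta$ as $\varepsilon\to0$.
\end{enumerate}
Consequently, $\NN(\Lambda)$ is at least the number of patterns of any chain.
\end{lemma}

\begin{proof}
(i) Put $z_j=[x_j]_+/\lambda_j$ and $s_j=[-x_j]_+$. Then $\varphi_{\lambda_i/\lambda_j}(x_j)=\lambda_iz_j-s_j$, and \eqref{chain} reads $\Delta Tz-Ts+p+tp'=0$. Thus $s=Mz+q+tq'$. The matrix $M$ is triangular with positive diagonal, so its principal submatrices are nonsingular, and the claim follows.

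(ii) Write $D=D_\varepsilon$ and $T=\exp X$ with $X$ strictly lower triangular. The matrix
\[
U=\exp\big(DXD^{-1}-D^{-1}X^TD\big)
\]
is orthogonal because the exponent is skew-symmetric. The entries of $DXD^{-1}$ are $X_{ij}\varepsilon^{i-j}$ with $i>j$, so $U\to I$. Similarly, $D^{-2}X^TD^2\to0$, and hence
\[
D^{-1}UD=\exp\big(X-D^{-2}X^TD^2\big)\to T.
\]
Take $H_\varepsilon=U^T\Delta U$. Then $H_\varepsilon\to\Delta$ and $D^{-1}H_\varepsilon D=(D^{-1}UD)^{-1}\Delta(D^{-1}UD)\to M$.

The last assertion follows from Lemma \ref{lem:limit} with $f_\varepsilon=Dq$ and $w_\varepsilon=Dq'$.
\end{proof}

\subsection{The lower bound}

The next lemma builds a zigzag from the functions $\varphi_R$ and constants alone. We must do without an additional linear term, since the argument $v$ need not belong to the space $V_i(\lambda)$ in which the zigzag is required.

\begin{lemma}\label{lem:zigzag}
Let $R>0$, $R\ne1$, and let $\nu\ge2$ be an integer. There are numbers $0=\theta_1<\dots<\theta_\nu$, signs $\chi_1=1,\chi_2,\dots,\chi_\nu\in\{\pm1\}$ and a function
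\[
F\in{\rm span}\{1,\ \varphi_R(\chi_i(v-\theta_i)),\ i=1,\dots,\nu\}
\]
that takes every value in $(-1,1)$ on each of the $\nu+1$ open intervals determined by the $\theta_i$. Moreover, $F(v)\to-\infty$ as $v\to-\infty$, $F(\theta_1)=1$ and $F(\theta_2)=-1$. If $\nu$ is even, all signs are $+1$.
\end{lemma}

\begin{proof}
Put $\vartheta=(R-1)/(R+1)$, so that $0<|\vartheta|<1$. We first choose the signs, together with slopes $\sigma_0,\dots,\sigma_\nu$ satisfying $\sgn\sigma_i=(-1)^i$, so that
\begin{equation}\label{slopes}
\vartheta(\sigma_0+\sigma_\nu)=\sum_{i=1}^\nu\chi_i(\sigma_i-\sigma_{i-1}).
\end{equation}
If $\nu$ is even, take all $\chi_i=1$, $\sigma_0=1$ and $\sigma_\nu=R$. Both sides then equal $R-1$. If $\nu$ is odd, take $\chi_\nu=-1$, the other signs $+1$, $\sigma_0=2$, $\sigma_{\nu-1}=(1+\vartheta)/2$ and $\sigma_\nu=-1$. Both sides then equal $\vartheta$. In either case let the remaining slopes be $(-1)^i$.

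Put $\theta_{i+1}=\theta_i+2/|\sigma_i|$. Let $F$ be the continuous function with $F(0)=1$ and slopes $\sigma_0,\dots,\sigma_\nu$ on the successive intervals. Then $F(\theta_i)=(-1)^{i-1}$, which gives the assertions about its values. With $c_i=(\sigma_i-\sigma_{i-1})/2$, we have, up to additive constants,
\[
F(v)=\frac{\sigma_0+\sigma_\nu}{2}\,v+\sum_ic_i|v-\theta_i|
=\sum_i\frac{c_i}{\vartheta}\Big(\chi_i(v-\theta_i)+\vartheta|v-\theta_i|\Big),
\]
where the second equality uses \eqref{slopes}. By \eqref{phi}, each bracket is a multiple of $\varphi_R(\chi_i(v-\theta_i))$.
\end{proof}

Cut the ordered list of eigenvalues into consecutive nonempty \emph{layers} of sizes $n_1,\dots,n_h$, and call the first member of each layer its \emph{head}. We call the division \emph{admissible} if, for every $j<h$, we have $n_j\ge2$ and the members of layer $j$ after its head have a common value that differs from the head of layer $j+1$.

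\begin{lemma}\label{lem:layers}
For an admissible division, the following statements hold.
\begin{enumerate}[\rm(i)]
\item There is a chain with at least $\prod_{j=1}^h(n_j+1)$ patterns and with $p_i'=0$ for all $i>1$.
\item If also $h\ge2$, $n_1=2$ and $n_2,\dots,n_{h-1}$ are even, this chain can be chosen to have patterns $\emptyset$ and $\{1\}$ at some $t_0<t_1$, respectively, and at least $2\prod_{j=2}^h(n_j+1)$ patterns in $[t_0,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Layer $j$ receives an input function $y_j$, where $y_1=t$. Suppose that the layer occupies the indices $i+1,\dots,i+\nu$, that its head is $a$, and that $y_j\in V_i(a)$. Set $x_{i+1}=y_j$.

If $j<h$, let $b$ be the common value of the other members, and let $c\ne b$ be the next head. Apply Lemma \ref{lem:zigzag} with $R=c/b$. The function $v=\varphi_{b/a}(y_j)$ belongs to $V_{i+1}(b)$, so we may set
\[
x_{i+l}=\chi_l(v-\theta_l),\qquad l=2,\dots,\nu.
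\]
The space $V_{i+\nu}(c)$ contains $\varphi_{c/a}(y_j)=\varphi_R(v)$ and $\varphi_R(x_{i+l})$ for $l\ge2$. It therefore contains
\[
y_{j+1}=K_jF(v)
\]
for any constant $K_j>0$. If $j=h$, set $x_{i+l}=\varphi_{\lambda_{i+l}/a}(y_h)-\varphi_{\lambda_{i+l}/a}(l-1)$ for $l=2,\dots,\nu$. This function has the sign of $y_h-(l-1)$. We have now defined a chain in which only $x_1$ refers explicitly to $t$.

Viewed as functions of $y_j$, the variables of layer $j$ change sign once each, at $n_j$ distinct thresholds. These determine $n_j+1$ open intervals with different sign vectors. Choose $K_j$ so that $(-K_j,K_j)$ contains all thresholds of layer $j+1$. Prescribe one interval in every layer, and choose $y_h$ in its interval, with $|y_h|<K_{h-1}$ if $h>1$. By Lemma \ref{lem:zigzag}, this value is produced by some $y_{h-1}$ in the interval prescribed for layer $h-1$. There are finitely many prescriptions, so we can enlarge $K_{h-2}$ to exceed all the resulting $|y_{h-1}|$. This does not affect the later layers as functions of $y_{h-1}$. Continuing backward gives a value of $t=y_1$ for every prescription.

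(ii) Here all signs $\chi_l$ are $+1$. As $y_2\to-\infty$, all later inputs tend to $-\infty$, and all variables in layers $2,\dots,h$ become negative. Choose $Y>0$ so that they are negative at $y_2=-Y$ and so that the $\prod_{j\ge2}(n_j+1)$ sign vectors of these layers occur with $|y_2|<Y$. Take $K_1>Y$. Let $t_0$ and $t_1$ be the points in the first and second intervals of layer $1$ at which $y_2=-Y$. Their patterns are $\emptyset$ and $\{1\}$. Between them, $y_2$ rises to $K_1$ in the first interval and falls back in the second, which gives the count.
\end{proof}

For distinct eigenvalues, every variable can produce a fold. Consider
\begin{equation}\label{tent}
x_1=t,\qquad x_{i+1}=1-2|x_i|.
\end{equation}
We claim that $x_i\in V_{i-1}(\lambda)$ for every positive $\lambda\notin\{\lambda_1,\dots,\lambda_{i-1}\}$. This is clear for $i=1$. If it holds for $i$ and also $\lambda\ne\lambda_i$, then $V_i(\lambda)$ contains both $x_i$ and $\varphi_{\lambda/\lambda_i}(x_i)$. By \eqref{phi} it contains $|x_i|$, and hence $x_{i+1}$. Thus \eqref{tent} is a chain. Every pattern occurs in $(-1,1)$: take $x_n=\pm\frac12$ and solve backward by $x_i=\pm(1-x_{i+1})/2$ with the desired signs. The patterns at $t=-2$ and $t=2$ are $\emptyset$ and $\{1\}$.

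\begin{theorem}\label{th:main}
Let $\Lambda$ be any multiset of $n$ positive numbers, with largest multiplicity $n-k+1$. Then
\begin{enumerate}[\rm(i)]
\item $\NN(\Lambda)=2^n$ if and only if $k=n$.
\item $\NN(\Lambda)\ge(\lfloor n/k\rfloor+1)^k$ if $k\le n/2$, and $\NN(\Lambda)\ge3^{n/2}$ if $k>n/2$.
\item $(n/k)^k<\NN(\Lambda)\le\Phi(n,k)\le(en/k)^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $k=n$, apply Lemma \ref{lem:sym} to \eqref{tent}. If $k<n$, then $\Phi(n,k)<2^n$ and Proposition \ref{prop:upper} applies.

(ii) Let $\lambda$ have the largest multiplicity. If $k\le n/2$, form $k$ layers of sizes at least $\lfloor n/k\rfloor\ge2$. Use the $k-1$ eigenvalues different from $\lambda$ as the heads of layers $2,\dots,k$, and put $\lambda$ everywhere else. This division is admissible, and Lemmas \ref{lem:sym} and \ref{lem:layers} give the bound.

If $k>n/2$, no multiplicity exceeds $\lceil n/2\rceil$. Sort $\Lambda$, and pair its $i$-th member with its $(i+\lceil n/2\rceil)$-th member for $i\le\lfloor n/2\rfloor$. Each pair has two different values. List the pairs consecutively. If $n$ is odd, put the unpaired eigenvalue first. If $n$ is even, split one pair between the two ends of the list. Cut the list into layers of size two, with a last layer of size one when $n$ is odd. Every cut separates the members of a pair, so the division is admissible. It gives $3^{n/2}$ patterns for even $n$, and $2\cdot3^{(n-1)/2}>3^{n/2}$ for odd $n$.

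(iii) The lower bound follows from (ii), using $(n/k)^k\le e^{n/e}<3^{n/2}$ when $k>n/2$. The upper bound is Proposition \ref{prop:upper}. Finally, $(k/n)^k\Phi(n,k)\le(1+k/n)^n\le e^k$.
\end{proof}

\subsection{Warm start with one wrong index}\label{sec:apg}

We recall the warm start of \cite[Sec.~2.1]{wy}, with the origin as initial point. Given $L\ge\|H\|$ and $y^0=z^1=0$, it computes
\[
y^l=\Big[z^l-\frac1L(Hz^l+f)\Big]_+,\qquad z^{l+1}=y^l+\gamma_l(y^l-y^{l-1}),\qquad l=1,2,\dots.
\]
Of the momentum coefficients we use only that they depend on $l$ alone, with $\gamma_1=0$ and $0\le\gamma_l<1$. Let $\mu(y)$ count the entries of $y$ that exceed $\varepsilon_1\|y\|$. The iteration stops as soon as one of the following tests holds:
\begin{align}
&l\ge S_{\max}\quad\text{and}\quad\mu(y^l)=\mu(y^{l-i}),\quad i=1,\dots,S_{\max},\label{stop1}\\
&\|y^l-y^{l-1}\|<\varepsilon_2\|y^l\|.\label{stop2}
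\end{align}
The point $\hat z$ is obtained by setting to zero the entries of $y^l$ below $\eta\|y^l\|$. With $g=H\hat z+f$, the homotopy direction is
\begin{equation}\label{w}
w_j=\begin{cases}-g_j,&\hat z_j>0,\\ \xi,&\hat z_j=0,\end{cases}
\qquad \xi=\delta_1-\min\{g_j\,|\,\hat z_j=0\}.
\end{equation}
Then $z(1)=\hat z$. The other two devices of \cite{wy} do not change the exact path. Sorting affects the cost of a step, and correction is invoked only when the optimality conditions are violated.

\begin{theorem}\label{th:apg}
Let $\Lambda$ and $k$ be as in Theorem \ref{th:main}, with $k\ge3$. Fix an integer $S_{\max}\ge1$, numbers $\varepsilon_1,\varepsilon_2,\eta\in(0,1)$ and $\delta_1>0$. For all but finitely many $L\ge\max\Lambda$, there are a symmetric $H$ with spectrum $\Lambda$ and a vector $f$ such that the above procedure has the following properties.
\begin{enumerate}[\rm(i)]
\item The support of $\hat z$ is $\{1\}$, and the support of the solution $z(0)$ is $\{1,2\}$.
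\item With $w$ given by \eqref{w},
\[
N(H,f,w)\ge\begin{cases}(3n/(4k))^{k-2},&k\le n/2,\\ 3^{n/2-1},&k>n/2,\\ 2^{n-1},&k=n.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first variable will serve as the parameter of a chain in the remaining variables.

\textbf{Step 1: the chain.} We order $\Lambda$ so that $a:=\lambda_1<\lambda_2$, and construct a chain on the indices $2,\dots,n$, with parameter $\tau$, that has two properties. First, $p_i'=0$ whenever $\lambda_i=a$. Second, there is a parameter interval with end patterns $\emptyset$ and $\{2\}$ that contains at least as many patterns as claimed in (ii).

If $k=n$, use \eqref{tent} on $[-2,2]$. This also covers $n=3$.

If $n/2<k<n$, list the pairs from the proof of Theorem \ref{th:main} consecutively, each in increasing order, followed by the unpaired eigenvalue if there is one. Cut $\lambda_2,\dots,\lambda_n$ into layers of size two, the last possibly of size one. Lemma \ref{lem:layers}(ii) gives $4\cdot3^{n/2-2}$ patterns for even $n$ and $2\cdot3^{(n-3)/2}$ for odd $n$. Both numbers exceed $3^{n/2-1}$.

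If $k\le n/2$, let $\lambda$ be the most repeated eigenvalue, and let $\{\lambda_1,\lambda_2\}$ consist of $\lambda$ and one other eigenvalue. Divide the indices $2,\dots,n$ into $k-1$ layers, the first of size two. Give each other layer size $2\lfloor n/(2k)\rfloor$, and add the remaining indices to the last. This is possible because $(k-2)n/k\le n-4$. The $k-2$ unused eigenvalues different from $\lambda$ are the heads of layers $2,\dots,k-1$, and the remaining positions receive $\lambda$. Since $2\lfloor u/2\rfloor+1\ge3u/4$ for $u\ge2$, Lemma \ref{lem:layers}(ii) gives the required count.

In the last two cases only $p_2'$ is nonzero, and $\lambda_2\ne a$. So the first property holds in all cases.

\textbf{Step 2: the scalar iteration.} Let $r_l$ be the APG iterates for $\min\{a(r^2/2-r)\,|\,r\ge0\}$. Put $\alpha=1-a/L\in(0,1)$ and $u_l=1-r_l$. As long as the projection is inactive,
\[
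u_0=1,\qquad u_1=\alpha,\qquad u_{l+1}=\alpha(u_l+\gamma_lv_l),\quad\text{where } v_l=u_l-u_{l-1}.
\]
Thus $\alpha v_{l+1}+(1-\alpha)u_{l+1}=\alpha\gamma_lv_l$. Multiply by $2v_{l+1}$, and use $2u_{l+1}v_{l+1}\ge u_{l+1}^2-u_l^2$ and $2\gamma_lv_lv_{l+1}\le\gamma_l^2v_l^2+v_{l+1}^2$, to obtain
\[
(1-\alpha)u_{l+1}^2+\alpha v_{l+1}^2\le(1-\alpha)u_l^2+\alpha\gamma_l^2v_l^2.
\]
Since $\gamma_1=0$, this gives $|u_l|\le\alpha$ for all $l\ge1$. Hence the projection is never active, and $r_l>0$ for $l\ge1$.

Each $u_l$ is a polynomial in $\alpha$ with value $1$ at $\alpha=1$. For $l\ge1$, the polynomial $v_l^2-\varepsilon_2^2r_l^2$ is nonzero at $\alpha=0$. Exclude the finitely many $L$ for which one of these polynomials vanishes for some $1\le l\le S_{\max}+1$. The scalar iteration stops at an index $l^*\le S_{\max}+1$, with value $\rho=r_{l^*}>0$, $\rho\ne1$. Reparametrize the chain affinely so that the ends of its interval are $\tau=\rho$, with pattern $\emptyset$, and $\tau=1$, with pattern $\{2\}$.

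\textbf{Step 3: the instance.} Let $T,p,p',M,q,q'$ be the data of this chain, as in Lemma \ref{lem:sym}. Put $b_i=p_i'/(\lambda_i-a)$ if $\lambda_i\ne a$, and $b_i=0$ otherwise. With $\Delta=\diag(\lambda_1,\dots,\lambda_n)$, we have
\[
\tilde T=\begin{bmatrix}1&0\\ b&T\end{bmatrix},\qquad
\tilde M:=\tilde T^{-1}\Delta\tilde T=\begin{bmatrix}a&0\\ q'&M\end{bmatrix}.
\]
Apply Lemma \ref{lem:sym}(ii) to $\tilde T$, and let $f_\varepsilon=D_\varepsilon(-a,q^T)^T$. Then $H_\varepsilon\to\Delta$ and $f_\varepsilon\to-ae_1$, so the APG iterates for $(H_\varepsilon,f_\varepsilon)$ satisfy $y^l\to r_le_1$ for each fixed $l$. For small $\varepsilon$, we therefore have $\mu(y^0)=0$ and $\mu(y^l)=1$ for $1\le l\le S_{\max}+1$. By the choice of $L$, both \eqref{stop1} and \eqref{stop2} have the same outcomes as in the scalar iteration. Thus APG stops at $l^*$, and truncation gives $\hat z=\rho_\varepsilon e_1$ with $\rho_\varepsilon\to\rho$. Moreover,
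\[
D_\varepsilon^{-1}g\to\begin{bmatrix}a(\rho-1)\\ q+\rho q'\end{bmatrix}.
\]
The pattern at $\rho$ is empty, so $q+\rho q'>0$. Hence $g_j>0$ for all $j\ge2$ when $\varepsilon$ is small.

Set $H=H_\varepsilon$ and $f=cf_\varepsilon$, where $c=\delta_1/\min_{j\ge2}g_j$. This scaling multiplies the APG iterates, $\hat z$ and $g$ by $c$, and changes neither the tests nor the truncated indices. In \eqref{w} it gives $\xi=0$, so $w=cw_\varepsilon$ with $w_\varepsilon=-g_1e_1$, where $g$ still denotes the unscaled gradient. The common factor $c$ does not affect working sets, and
\[
D_\varepsilon^{-1}(f_\varepsilon+tw_\varepsilon)\to\begin{bmatrix}-a\tau\\ q\end{bmatrix},\qquad\tau=1+t(\rho-1)>0.
\]
For $\tilde M$ and this vector, the first equation gives $z_1=\tau$, and the remaining conditions are those of $(M,q+\tau q')$. Thus $\{1\}\cup J$ is strict whenever $J$ is the pattern at $\tau$. As $t$ goes from $1$ to $0$, $\tau$ goes from $\rho$ to $1$. Both claims follow from Lemma \ref{lem:limit}.
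\end{proof}

The excluded values of $\alpha$ depend only on $S_{\max}$ and $\varepsilon_2$. In particular, $L=\|H\|$ is allowed whenever the condition number is sufficiently close to $1$. The warm start is then also accurate in norm, since $\|\hat z-z(0)\|/\|z(0)\|$ tends to $|\rho-1|\le1-\lambda_1/L$ as $\varepsilon\to0$.

\section{An application to LP}\label{sec:lp}

For the LP problem
\begin{equation}\label{lp}
\min\{c^Tx\,|\,Ax=b,\ x\ge0\},\qquad A\in\R^{m\times n},
\end{equation}
the proximal augmented Lagrangian subproblem of \cite{wy} at a point $x^0$ with multiplier $\pi^0$ has
\begin{equation}\label{lpsub}
H=dI+\beta A^TA,\qquad f=c-A^T\pi^0-\beta A^Tb-dx^0,
\end{equation}
where $d,\beta>0$. We show that Hessians of this form nearly attain the upper bound in Theorem \ref{th:main} when $n/(m+1)$ and $\beta/d$ are large.

We first take $d=\beta=1$ and work in the space of $(t,y)\in\R\times\R^m$. Specifying $A,f,w$ is the same as specifying $n$ affine functions $\ell_i(t,y)=-f_i-tw_i-A_i^Ty$, where $A_i$ is the $i$-th column of $A$. Put
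\[
\Psi(t,y)=\frac12\|y\|^2+\frac12\sum_i[\ell_i(t,y)]_+^2.
\]
If $\nabla_y\Psi(t,y)=0$ and $z=[\ell]_+$, then $y=Az$ and $(I+A^TA)z+f+tw=[-\ell]_+$. Therefore $z=z(t)$. If in addition no $\ell_i$ vanishes, then $\{i\,|\,\ell_i>0\}$ is strict.

In the following construction, most hyperplanes $\ell_i=0$ lie in $p$ thin parallel bundles. Any $k=m+1$ bundles cross in a small grid. A few further variables lead the path to each grid in turn, and make it visit almost all cells of that grid.

\begin{lemma}\label{lem:block}
Let $p\ge k\ge2$ and $m=k-1$. There is a constant $B=B(k,p)$ such that, for every integer $r\ge4$, there are a matrix $A$ with $m$ rows, $pr+2m\binom pk$ columns and $\|A\|^2<B$, vectors $f,w$, an affine function $Y(t,z)$, and $\binom pk(r-3)^k$ distinct sets $J$ with the following property. For each such $J$ and each $v\in[0,1]$, there is $t\in\R$ at which $J$ is strict for $(I+A^TA,f+tw)$ and $Y(t,z(t))=v$.
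\end{lemma}

\begin{proof}
\textbf{Step 1: the crossings.} For $q=1,\dots,p$, put $\tau_q=2^q$ and
\[
a_q=(1,\tau_q,\dots,\tau_q^{m-1})^T,\qquad h_q(t,y)=a_q^Ty+\tau_q^mt+\tau_q^k.
\]
Thus $h_q$ evaluates a monic polynomial of degree $k$ at $\tau_q$. For a set $E=\{q_1<\dots<q_k\}$, the functions $h_q$, $q\in E$, have a unique common zero $P_E=(t_E,y_E)$, given by the coefficients of $\prod_{q\in E}(\tau-\tau_q)$. No other $h_q$ vanishes there. The numbers $t_E=-\sum_{q\in E}2^q$ are distinct integers. Number the sets $E_1,\dots,E_Q$, $Q=\binom pk$, in increasing order of $t_E$. Around each $P_E$, fix a closed ball $U_E$ of positive radius at most $\frac14$ on which no $h_q$ with $q\notin E$ vanishes.

Any $m$ of the vectors $a_q$ are linearly independent. Let $\bar y_E(t)$ be the affine function determined by $h_{q_j}(t,\bar y_E(t))=0$ for $j=2,\dots,k$. By the uniqueness of $P_E$,
\[
h_{q_1}(t,\bar y_E(t))=\omega_E(t-t_E),\qquad\omega_E\ne0.
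\]
There is a dependence $\sum_j\alpha_ja_{q_j}=0$ with all $\alpha_j\ne0$. In $\R^m$, let $b_j=e_j-e_{j-1}$ for $j=1,\dots,k$, with $e_0=e_k=0$. Let $S$ be the invertible matrix that sends $\alpha_ja_{q_j}$ to $b_j$ for $j\le m$. Since $\sum_jb_j=0$, it does so for $j=k$ as well. If $K_E$ is any positive multiple of $(S^TS)^{-1}$, then
\begin{equation}\label{gram}
G_{ij}=a_{q_i}^TK_E^{-1}a_{q_j}\quad\text{is zero for }|i-j|\ge2\text{ and nonzero for }|i-j|=1.
\end{equation}
Choose the multiples successively so that
\[
I+4\sum_qa_qa_q^T\prec K_{E_1}\prec\dots\prec K_{E_Q}.
\]
All choices so far depend only on $k$ and $p$.

\textbf{Step 2: the bundles.} Let $\zeta$ be continuous, zero outside $(1,r)$, linear between consecutive integers, and equal to $(-1)^i$ at $i=2,\dots,r-1$. It maps each of the $r-3$ intervals $(i,i+1)$, $2\le i\le r-2$, onto $(-1,1)$. We can write $\zeta(u)=\sum_{i=1}^rc_i[u-i]_+$ with $0<|c_i|\le4$. For a small $\delta>0$, introduce the $pr$ functions
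\[
\ell_{q,i}=\sgn(c_i)\sqrt{|c_i|/r}\,\big(h_q-i\delta^q\big).
\]
Put $\zeta_q(u)=\delta^q\zeta(u/\delta^q)/r$. The identity $[-u]_+=[u]_+-u$ gives
\begin{equation}\label{force}
\sum_i\sgn(c_i)\sqrt{|c_i|/r}\,[\ell_{q,i}]_+=\zeta_q(h_q)+\sum_{i:\,c_i<0}\frac{|c_i|}{r}\big(h_q-i\delta^q\big).
\end{equation}
Bundle $q$ contributes $a_q$ times \eqref{force} to $\nabla_y\Psi$. Hence the bundles and the term $\frac12\|y\|^2$ together contribute $g_0(t,y)+\sum_qa_q\zeta_q(h_q)$, where $g_0$ is affine. Its Jacobian $K_0$ with respect to $y$ is symmetric and satisfies $I\preceq K_0\prec K_{E_1}$.

\textbf{Step 3: the steering variables.} For $l=1,\dots,Q$, put $g_l(t,y)=K_{E_l}(y-\bar y_{E_l}(t))$. The Jacobian of $g_l-g_{l-1}$ with respect to $y$ is positive definite. Write it as $W_l^TW_l$ with $W_l$ square, and let $\psi_l=W_l^{-T}(g_l-g_{l-1})$. Then $\nabla_y\frac12\|\psi_l\|^2=g_l-g_{l-1}$. Introduce the $2m$ affine functions
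\begin{equation}\label{steer}
\frac1{\sqrt2}\Big(R_l\big(t-t_{E_l}+\tfrac12\big)\pm\psi_{l,j}(t,y)\Big),\qquad j=1,\dots,m.
\end{equation}
Choose $R_l$ so large that all of them are positive on $U_{E_i}$ for $i\ge l$ and negative on $U_{E_i}$ for $i<l$. Where they are positive, the cross terms in their squares cancel, so their contribution to $\nabla_y\Psi$ is $g_l-g_{l-1}$.

This completes the list of affine functions. Summing the outer products of their $y$-gradients gives
\[
AA^T\preceq4\sum_qa_qa_q^T+K_{E_Q}-K_0\prec2K_{E_Q},
\]
so we may take $B=2\|K_{E_Q}\|$. For small $\delta$, we have $|h_q|>r\delta^q$ on $U_E$ whenever $q\notin E$. These bundles then have $\zeta_q(h_q)=0$ and constant nonzero signs on $U_E$. The contributions of \eqref{steer} telescope, and
\begin{equation}\label{local}
\nabla_y\Psi(t,y)=K_E(y-\bar y_E(t))+\sum_{j=1}^ka_{q_j}\zeta_{q_j}(h_{q_j}(t,y))\qquad\text{on }U_E.
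\end{equation}

\textbf{Step 4: visiting a grid.} Fix $E$. For each $j$, prescribe one of the $r-3$ intervals $I_j=(i\delta^{q_j},(i+1)\delta^{q_j})$, $2\le i\le r-2$. We construct $u_j\in I_j$, with $\xi_j=\zeta_{q_j}(u_j)$, such that
\begin{equation}\label{rec}
u_i+\sum_{j}G_{ij}\xi_j=0,\qquad i=2,\dots,k.
\end{equation}
The constants in $O(\cdot)$ below depend only on $k,p,r$. Start with any $u_k\in I_k$. Once $u_i,\dots,u_k$ are known, \eqref{gram} shows that the $i$-th equation determines $\xi_{i-1}$, and that
\begin{equation}\label{small}
\xi_{i-1}=O(\delta^{q_i})=O(\delta\cdot\delta^{q_{i-1}}).
\end{equation}
The function $\zeta_{q_{i-1}}$ maps $I_{i-1}$ bijectively onto $(-\delta^{q_{i-1}}/r,\delta^{q_{i-1}}/r)$. For small $\delta$, this determines $u_{i-1}\in I_{i-1}$. Now define $t$ and $y$ by
\[
\omega_E(t-t_E)=u_1+\sum_jG_{1j}\xi_j,\qquad y=\bar y_E(t)-K_E^{-1}\sum_ja_{q_j}\xi_j.
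\]
Together with \eqref{rec}, these give $h_{q_i}(t,y)=u_i$ for all $i$. Also $(t,y)=P_E+O(\delta)\in U_E$, so \eqref{local} vanishes. None of the affine functions vanishes at $(t,y)$, and we obtain a strict set $J$ that depends only on $E$ and $I_1,\dots,I_k$. The signs of \eqref{steer} identify $E$, and the signs within the bundles identify the intervals. Hence the $\binom pk(r-3)^k$ sets are distinct.

Finally, consider $2\sum_q\zeta(h_q/\delta^q)$. By \eqref{force} and $y=Az$, it agrees along the path with an affine function $Y(t,z)$. At the points just constructed, \eqref{small} gives $Y=2\zeta(u_k/\delta^{q_k})+O(\delta)$. As $u_k$ runs through $I_k$, this quantity varies continuously and takes every value in $[0,1]$, while $J$ stays fixed.
\end{proof}

The number of steering variables grows quickly with $k$. To treat large $k$, we connect blocks of bounded order in series, using $Y$ as the parameter of the next block.

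\begin{lemma}\label{lem:series}
Let $(A_1,f_1,w_1,Y)$ be given by Lemma \ref{lem:block}, with $N_1$ sets. Suppose that $N_2$ distinct sets are strict for $(I+A_2^TA_2,f_2+tw_2)$ at parameters in $[0,1]$, and that $\|A_1\|^2,\|A_2\|^2<B$. Then there are $A,f,w$ with $\|A\|^2<B$ and at least $N_1N_2$ distinct strict sets for $(I+A^TA,f+tw)$. The matrix $A$ has as many columns as $A_1$ and $A_2$ together, and one more row than they have together.
\end{lemma}

\begin{proof}
Write $Y(t,z)=u^Tz+v_0+v_1t$, and put
\[
A=\begin{bmatrix}A_1&0\\ \varepsilon u^T&\varepsilon w_2^T\\ 0&A_2\end{bmatrix},\qquad D_\varepsilon=\begin{bmatrix}I&0\\0&\varepsilon^2I\end{bmatrix}.
\]
As $\varepsilon\to0$, we have $\|A\|\to\max\{\|A_1\|,\|A_2\|\}$ and
\[
D_\varepsilon^{-1}(I+A^TA)D_\varepsilon\to\begin{bmatrix}I+A_1^TA_1&0\\ w_2u^T&I+A_2^TA_2\end{bmatrix}.
\]
Give the limit problem the linear terms $f_1+tw_1$ and $f_2+(v_0+v_1t)w_2$. Its second block is then the second instance at parameter $Y$. By Lemma \ref{lem:block}, each of the $N_1$ sets can be combined with each of the $N_2$ sets. Lemma \ref{lem:limit} completes the proof.
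\end{proof}

\begin{theorem}\label{th:sharp}
For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)\ge2$ with the following property. If $n\ge Ck$ and $\Lambda$ consists of $n-k+1$ copies of $d>0$ and any $k-1$ numbers not smaller than $Cd$, then
\[
(1-\varepsilon)^k\,\Phi(n,k)\le\NN(\Lambda)\le\Phi(n,k).
\]
\end{theorem}

\begin{proof}
Only the lower bound needs proof. We may scale so that $d=1$. For $k=1$, Theorem \ref{th:main} gives $\NN(\Lambda)=n+1=\Phi(n,1)$, so let $k\ge2$. Put $\epsilon=\varepsilon/4$. By Stirling's formula, choose $k_0\ge2$ such that $j!\le((1+\epsilon)j/e)^j$ for all $j\ge k_0$. Choose $p\ge2k_0$ such that $\binom pj\ge(1-\epsilon)p^j/j!$ for all $j<2k_0$, and let $B$ be the largest $B(j,p)$ with $2\le j<2k_0$.

Given such a $j$ and a budget of $n'$ columns, apply Lemma \ref{lem:block}, with $j$ in place of $k$, and with the largest $r$ for which at most $n'-j$ columns are used. Then $r=n'/p-O(1)$. Once $n'$ exceeds a constant depending only on $\varepsilon$, this block has at least
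\begin{equation}\label{count}
(1-2\epsilon)\,(n')^j/j!
\end{equation}
sets. We take $C\ge\max\{B+1,1/\epsilon\}$ large enough for this and the next estimate to hold.

If $k<2k_0$, use one block with $j=k$ and $n'=n$. Since $\Phi(n,k)\sim n^k/k!$ for each of these finitely many $k$, \eqref{count} is at least $(1-3\epsilon)\Phi(n,k)$ when $C$ is large.

If $k\ge2k_0$, write $k=\sum_ik_i$ with $k_0\le k_i<2k_0$. Use blocks with $j=k_i$ and budgets $k_i\lfloor n/k\rfloor$. Connect them by Lemma \ref{lem:series}, starting from the last block and rescaling the parameter to $[0,1]$ before each connection. The number of strict sets is at least
\[
\prod_i(1-2\epsilon)\frac{(k_i\lfloor n/k\rfloor)^{k_i}}{k_i!}
\ge\left(\frac{(1-2\epsilon)(1-\epsilon)}{1+\epsilon}\cdot\frac{en}{k}\right)^k
\ge(1-\varepsilon)^k\Phi(n,k).
\]

In both cases we have a matrix $A$ with $k-1$ rows, at most $n-k$ columns and $\|A\|^2<B$. It remains to fix the spectrum. Let $\Gamma$ be the diagonal matrix of the numbers $\lambda-1$, where $\lambda$ runs through the $k-1$ large members of $\Lambda$. Since $\Gamma\succeq BI\succ AA^T$, we may append the columns of $(\Gamma-AA^T)^{1/2}$, followed by zero columns, to obtain a matrix $\tilde A$ with $n$ columns and $\tilde A\tilde A^T=\Gamma$. Then $I+\tilde A^T\tilde A$ has spectrum $\Lambda$. Give each new variable $w_i=0$ and a sufficiently large $f_i$. At each of the finitely many parameters considered, it is then zero with positive slack, so all the sets remain strict.
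\end{proof}

\begin{corollary}\label{cor:lp}
Fix $d,\beta>0$, $m\ge1$, $n\ge2m+2$ and $\sigma_1\ge\dots\ge\sigma_m>0$. Consider the subproblems \eqref{lpsub} of feasible LP problems \eqref{lp} with finite optimum in which $A$ has these singular values.
\begin{enumerate}[\rm(i)]
\item Over all directions $w$, the worst-case number of tracking steps is greater than $(n/(m+1))^{m+1}$ and at most $\Phi(n,m+1)$.
\item It is at least $(1-\varepsilon)^{m+1}\Phi(n,m+1)$ if $n\ge C(\varepsilon)(m+1)$ and $\beta\sigma_m^2\ge C(\varepsilon)d$.
\item If $m\ge2$ and the warm start is run from the origin with parameters as in Theorem \ref{th:apg}, at least $(3n/(4m+4))^{m-1}$ steps can occur with only one wrong index.
\end{enumerate}
\end{corollary}

\begin{proof}
The spectrum consists of $n-m$ copies of $d$ and the numbers $d+\beta\sigma_i^2$, so $k=m+1\le n/2$. By the spectral theorem, every symmetric matrix with this spectrum is $dI+\beta A^TA$ for some $A$ with the prescribed singular values. Given $f$, choose $x^0\ge0$ so large that $c=f+dx^0\ge0$, and set $b=Ax^0$ and $\pi^0=-\beta b$. Then \eqref{lp} is feasible with objective bounded below, and \eqref{lpsub} returns $f$. The claims follow from Theorems \ref{th:main}, \ref{th:sharp} and \ref{th:apg}, respectively.
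\end{proof}

Because $Ax^0=b$, these subproblems pass the feasibility test by which PAL-Hom decides to invoke the homotopy. For fixed $m$, part (i) gives the exact order $n^{m+1}$, even when $A$ has orthonormal rows and $\beta/d$ is arbitrarily small. Thus, for large $n$, the path of one subproblem can have more pieces than the LP has bases, of which there are at most $\binom nm$.

\section{Conclusion}\label{sec:conclusion}

In this paper, we have shown that the worst-case length of a homotopy path for nonnegative QP is governed by the largest eigenvalue multiplicity of the Hessian. For every spectrum, it is $(\Theta(n/k))^k$ with absolute constants, and it is $2^n$ exactly for distinct eigenvalues. With the APG warm start of Section \ref{sec:apg}, one wrong index and a condition number arbitrarily close to $1$ still allow $2^{n-1}$ steps. Therefore no polynomial bound on the tracking steps of PAL-Hom can follow from the dimension, the condition number and the number of wrong indices alone.

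These are lower bounds for exact path tracking, not for solving the subproblem. The instances use widely separated scales, and the Hessians in Section \ref{sec:spectrum} are nearly diagonal. They do not conflict with the short paths observed in \cite{wy}.

Two gaps remain. Outside the range of Theorem \ref{th:sharp}, we have not in general determined $\NN(\Lambda)^{1/k}$ more closely than within a factor $e$. In particular, the exact exponential rate is open when $k/n$ tends to a constant in $(0,1)$. Moreover, Theorem \ref{th:apg} has exponent $k-2$ instead of $k$, and we do not know whether this loss is forced by the warm start and the requirement of a single wrong index.

\end{document}
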